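# MINIMIZING THE AUGMENTED LAGRANGIAN BY STABILIZED SQP DESCENT: A FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Izmailov, Solodov and Uskov proposed to minimize the augmented Lagrangian by descent steps obtained from stabilized SQP (sSQP) subproblems with a frozen multiplier estimate. We ask how many such steps are needed when the inverse penalty parameter $\sigma$ is small. We give a descent method that regularizes the subproblem so that the decrease is neither too small nor too large. Assume twice continuously differentiable data, bounded level sets, a nearly feasible starting point, and the constant rank of the subspace component condition, which allows degenerate equality and inequality constraints. Then the method reduces the gradient below $\varepsilon$ in $O(\varepsilon^{-2}+\varepsilon^{-3/2}\sigma^{-1/4})$ iterations, each with logarithmically many subproblems. If a linear combination of the equality constraints is strongly convex, the exponent $1/4$ is optimal among sSQP descent schemes with stepsizes at most one and matrices uniformly bounded below. Those schemes that obey the usual descent and Armijo tests then need at least order $\sigma^{-1/3}$ steps. For a single strongly convex equality constraint, and a feasible start whose objective level contains no stationary point, we find the exact asymptotic constant in the least possible number of steps. It is the value of a problem of brachistochrone type.

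**Key words:** stabilized sequential quadratic programming; augmented Lagrangian; iteration complexity; Goldstein rule; degenerate constraints.

**AMS subject classifications:** 65K05, 90C30, 90C55, 90C60.

# 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le 0, \tag{1.1}$$

with twice continuously differentiable $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Write $F=(h,g)$ and $y=(\lambda,\mu)$. Let $L(x,y)=f(x)+\langle y,F(x)\rangle$ be the Lagrangian, and let $\Pi$ be the Euclidean projection onto $Y=\mathbb R^l\times\mathbb R^m_+$. For a multiplier estimate $\bar y=(\bar\lambda,\bar\mu)\in Y$ and an inverse penalty parameter $\sigma\in(0,1]$, the augmented Lagrangian is

$$\Phi(x)=f(x)+P(x),\qquad P(x)=\frac{\|r(x)\|^2}{2\sigma},\qquad r(x)=\Pi(F(x)+\sigma\bar y). \tag{1.2}$$

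Its gradient is $\Phi'(x)=\frac{\partial L}{\partial x}(x,r(x)/\sigma)$. Each outer iteration of the augmented Lagrangian method [2] asks for a point with

$$\|\Phi'(x)\|\le\varepsilon . \tag{1.3}$$

The stabilized SQP (sSQP) subproblem [14, 7] at a point $x$, with a symmetric matrix $H$, is the following quadratic program in $(\xi,y)$:

$$\begin{array}{ll}\text{minimize}&\langle f'(x),\xi\rangle+\frac12\langle H\xi,\xi\rangle+\frac\sigma2\|y\|^2\\ \text{subject to}&h(x)+h'(x)\xi-\sigma(\lambda-\bar\lambda)=0,\quad g(x)+g'(x)\xi-\sigma(\mu-\bar\mu)\le0.\end{array} \tag{1.4}$$

Its stationary points are the solutions of

$$f'(x)+H\xi+(F'(x))^{\rm T}y=0,\qquad \sigma y=\Pi\big(F(x)+\sigma\bar y+F'(x)\xi\big). \tag{1.5}$$

There is exactly one if $H$ is positive definite.

Izmailov, Solodov and Uskov [11] globalize sSQP by using (1.4), with $\bar y$ and $\sigma$ frozen, as the inner iteration for reaching (1.3); see [8] for a related scheme. They move from $x$ to $x+t\xi$, where $t\in(0,1]$ and, for fixed $\gamma>0$ and $\theta\in(0,1)$,

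$$\langle\Phi'(x),\xi\rangle\le-\gamma\|\xi\|^2,\qquad \Phi(x+t\xi)\le\Phi(x)+\theta t\langle\Phi'(x),\xi\rangle . \tag{1.6}$$

Two features of their construction suggest our question. First, one number serves as both the stabilization parameter and the inverse penalty parameter, so it is small: in their experiments $\sigma\le10^{-4}$ from the outset. Second, the matrix $H$ is almost free. *If this freedom is used as well as possible, how many sSQP descent steps are needed as $\sigma\to0$?*

Under the standing assumption stated below, the answer has three parts.

1. Under a weak constraint qualification (CRSC), an implementable descent method reaches (1.3) in $O(\varepsilon^{-2}+\varepsilon^{-3/2}\sigma^{-1/4})$ iterations (Theorem 2.1).
2. Suppose that a linear combination of the equality constraints is strongly convex, the stepsizes are at most one, and the matrices are uniformly bounded below. Then traveling a fixed distance takes at least order $\sigma^{-1/4}$ descent steps, and at least order $\sigma^{-1/3}$ steps if (1.6) is imposed (Proposition 3.1).
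3. Suppose that the only constraint is one strongly convex equality, and that the start is feasible with no stationary point on its objective level. Then the least number of steps, multiplied by $\sigma^{1/4}$, is asymptotically the infimum of an explicit action integral (Theorem 3.2).

The mechanism is as follows. A tangential step of length $s$ along a curved constraint gains about $s$ in the objective and leaves a penalty of about $s^4/\sigma$. If each step must pay for its own penalty, then $s$ is at most of order $\sigma^{1/3}$. However, an sSQP step also removes the penalty left by its predecessor, so descent only requires paying for the *increase* in the penalty. A method that declines large decreases of $\Phi$ accumulates its gains in $P$, and its steps grow to order $\sigma^{1/4}$.

To our knowledge, the existing bounds for reaching (1.3) by descent on $\Phi$ with first or second derivatives grow at least as $\sigma^{-1/2}$. The derivatives of $\Phi$ have Lipschitz constants of order $1/\sigma$. This gives $O(\sigma^{-1}\varepsilon^{-2})$ for the gradient method and $O(\sigma^{-1/2}\varepsilon^{-3/2})$ for cubic regularization [13]; see [10] for a recent complexity analysis of penalty methods. The closest work is that of El Bourkhissi and Necoara [5] (see also [6]). They use (1.4) with $m=0$, $\bar y=0$, $H=\omega I$ and a one-sided decrease test, and obtain $O(\sigma^{-1/2}\varepsilon^{-2})$. For regular constraints and $\sigma$ of order $\varepsilon$, this yields an approximate KKT point in $O(\varepsilon^{-5/2})$ iterations. Our bound gives $O(\varepsilon^{-2})$. The latter order is known for methods that avoid large quadratic penalties [4, 12].

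Two-sided decrease tests go back to Goldstein [9], and controlling a step by regularization is the Levenberg–Marquardt idea. The exponent $1/4$ also has a heuristic precedent. From the width of a curved valley, Brooks [3] predicted an iteration count that corresponds to $\sigma^{-1/4}$. His Levenberg–Marquardt experiments, which select the best decrease at each step, correspond instead to $\sigma^{-0.33}$. Both exponents appear in our results.

We end this section with the assumptions and conventions. The estimate $\bar y$ ranges over a fixed bounded subset of $Y$, and $\sigma,\varepsilon\in(0,1]$.

**Standing assumption.** There are a number $\bar\Phi$ and a compact set $X$ such that, for all such $\bar y$ and $\sigma$,
$$x^0\in X_\sigma:=\{x\mid\Phi(x)\le\bar\Phi\}\subset X.$$

In particular,

$$\|r(x)\|\le C\sqrt\sigma\quad\forall\,x\in X_\sigma, \tag{1.7}$$

so the starting point $x^0$ is feasible up to $O(\sqrt\sigma)$, as is also required in [5]. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend on the problem, the above bounds and the fixed parameters of the method, but not on $\sigma$, $\varepsilon$ or the iteration.

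For a feasible $\bar x$, let $J$ be the set of indices $i$ such that $\mu_i>0$ for some $y=(\lambda,\mu)\in Y$ with $(F'(\bar x))^{\rm T}y=0$ and $\langle\mu,g(\bar x)\rangle=0$. The *constant rank of the subspace component* condition (CRSC) [1] holds at $\bar x$ if the Jacobian of $(h,g_J)$ has constant rank near $\bar x$. It is implied by each of the Mangasarian–Fromovitz, constant rank, and relaxed constant positive linear dependence conditions [1]. It allows unbounded multiplier sets.

# 2 The algorithm and its complexity properties

The method takes unit steps and adds $\omega I$ to the matrix in (1.4). If the smallest permitted $\omega$ does not give sufficient decrease, we increase $\omega$, but only so far that the decrease remains moderate. The smallest permitted value is raised whenever the subproblem indicates approximate stationarity. This eventually releases the accumulated penalty and produces (1.3).

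**Algorithm 2.1** Choose $0<\alpha<\beta<1$ and $\Gamma\ge0$. Define $\varepsilon_i=(1-2^{-i-1})\varepsilon/2$ for $i=0,1,\ldots$ Set $i=j=0$.

1. If $\|\Phi'(x^j)\|\le\varepsilon$, stop.

2. Choose a symmetric positive semidefinite $B_j$ with $\|B_j\|\le\Gamma$. Let $(\xi(\omega),y(\omega))$ denote the solution of (1.4) for $x=x^j$ and $H=B_j+\omega I$, and let
$$q(\omega)=\frac{\Phi(x^j)-\Phi(x^j+\xi(\omega))}{\omega\|\xi(\omega)\|^2}. \tag{2.1}$$
If $q(4^i)\ge\alpha$, set $\omega_j=4^i$. Otherwise, find $\omega_j>4^i$ such that
$$\alpha\le q(\omega_j)\le\beta. \tag{2.2}$$

3. Set $\xi^j=\xi(\omega_j)$, $y^j=y(\omega_j)$ and $x^{j+1}=x^j+\xi^j$. If
$$\omega_j\|\xi^j\|\le\varepsilon_i, \tag{2.3}$$
increase $i$ by 1 (*closing iteration*). Increase $j$ by 1 and go to Step 1.

The matrix $B_j$ can be a convexified Hessian of the Lagrangian. With $B_j=0$, only first derivatives are used, at one point per iteration. The denominator in (2.1) is positive, because $\xi=0$ in (1.5) would mean $\Phi'(x^j)=0$. To satisfy (2.2), we double $\omega$ until $q(\omega)\ge\alpha$. If $q(\omega)>\beta$ at that value, we bisect, keeping $q<\alpha$ at the left endpoint and $q>\beta$ at the right one.

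The iterations with a given value of $i$ form *stage* $i$. Put $s_j=\|\xi^j\|$ and $Q_j=\omega_js_j^2$. Each iteration decreases $\Phi$ by at least $\alpha Q_j$. Hence the iterates stay in $X_\sigma$, and

$$\sum_jQ_j\le C. \tag{2.4}$$

Every nonclosing iteration has $\omega_js_j>\varepsilon/4$.

For every $z$ and every $y\in Y$, we have $\langle\Pi z,z\rangle=\|\Pi z\|^2$ and $\langle y,z\rangle\le\langle y,\Pi z\rangle$. Therefore every solution of (1.5), for any symmetric $H$, satisfies

$$\langle f'(x),\xi\rangle+\langle H\xi,\xi\rangle=-\langle y,F'(x)\xi\rangle\le\langle y,r(x)\rangle-\sigma\|y\|^2. \tag{2.5}$$

We begin with estimates for one subproblem.

**Lemma 2.1** *Let $x\in X_\sigma$ and $H=B+\omega I$, where $\omega\ge1$ and $B$ is positive semidefinite with $\|B\|\le\Gamma$. Let $(\xi,y)$ solve (1.5), and set $s=\|\xi\|$ and $x^+=x+\xi$.*

*Then*

$$\omega s^2+\sigma\|y\|^2\le C, \tag{2.6}$$

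$$f(x^+)\le f(x)-(\omega-C)s^2+\langle y,r(x)\rangle-\sigma\|y\|^2, \tag{2.7}$$

$$\|r(x^+)-\sigma y\|\le Cs^2,\qquad\Big\|\frac{\partial L}{\partial x}(x^+,y)\Big\|\le\omega s+C(1+\|y\|)s, \tag{2.8}$$

$$\Phi(x)-\Phi(x^+)\ge\omega s^2+\frac{\|r(x)-\sigma y\|^2}{2\sigma}-C\Big(1+\|y\|+\frac{s^2}\sigma\Big)s^2. \tag{2.9}$$

**Proof.** By (2.5) and (1.7), $\omega s^2+\sigma\|y\|^2\le Cs+C\sqrt\sigma\|y\|$, which gives (2.6). So $x$ and $x^+$ lie in a fixed ball, on which $f'$ and $F'$ are bounded and Lipschitz continuous. Now (2.7) follows from (2.5) and Taylor's formula, while (2.8) follows from (1.5) and the nonexpansiveness of $\Pi$. Finally, (2.8) gives
$$P(x^+)\le\frac\sigma2\|y\|^2+C\|y\|s^2+\frac{Cs^4}{\sigma}.$$
Adding (2.7) and subtracting the sum from $\Phi(x)$ yields (2.9). ∎

Without any constraint qualification, the method already matches the known bound.

**Proposition 2.1** *Algorithm 2.1 is well defined, and all its iterations satisfy $4^i\le\omega_j\le C\sigma^{-1/2}$. It stops after at most $C\sigma^{-1/2}\varepsilon^{-2}$ iterations. Each iteration requires at most $C\log(2/(\sigma\varepsilon))$ subproblems.*

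**Proof.** By (2.6) and (2.9),
$$q(\omega)\ge1-\frac{C}{\omega\sqrt\sigma}-\frac{C}{\omega^2\sigma}.$$
Thus $q(\omega)>\beta$ for all $\omega\ge M\sigma^{-1/2}$, if $M\ge1$ is a sufficiently large constant.

Consider a closing iteration with $4^i\ge M\sigma^{-1/2}$. It has $s_j\le\varepsilon\sqrt\sigma/M$, so (2.6) and (2.8) give
$$\|\Phi'(x^{j+1})\|\le\omega_js_j+\frac{Cs_j}{\sqrt\sigma}+\frac{Cs_j^2}\sigma\le\frac\varepsilon2+\frac{C\varepsilon}M.$$
If $M$ is large enough, the algorithm then stops. Consequently all trial values of $\omega$ lie in $[1,4M\sigma^{-1/2}]$, and there are at most $C\log(2/\sigma)$ stages.

Subtract the systems (1.5) for two values $\omega,\tilde\omega$ in this interval, and use the monotonicity of $\Pi$. This gives
$$\omega\|\xi(\omega)-\xi(\tilde\omega)\|\le|\omega-\tilde\omega|\,\|\xi(\tilde\omega)\|\le C|\omega-\tilde\omega|.$$
Also by (1.5), $\varepsilon<\|\Phi'(x^j)\|\le C(\omega+1/\sigma)\|\xi(\omega)\|$, so $\|\xi(\omega)\|\ge c\sigma\varepsilon$. On the ball containing the trial points, $\Phi$ and $\Phi'$ are bounded by $C/\sigma$. Hence $q$ is Lipschitz continuous on the interval, with constant at most $C(\sigma\varepsilon)^{-6}$. The bisection therefore finds (2.2) before its bracket becomes shorter than $c(\sigma\varepsilon)^6$. This bounds the number of subproblems.

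Each nonclosing iteration has $Q_j=(\omega_js_j)^2/\omega_j\ge c\varepsilon^2\sqrt\sigma$, and (2.4) bounds the number of these iterations. ∎

The constraint qualification enters only through the next lemma.

**Lemma 2.2** *Let CRSC hold at every feasible point of $X$.*

*Then there are constants $K$ and $\Omega$ such that $\|y^j\|\le K$ at every iteration with $\omega_j\ge\Omega$. Moreover, $\|r(x)\|\le K\sigma$ whenever $x\in X_\sigma$ and $\|\Phi'(x)\|\le1$.*

**Proof.** If the first assertion fails, there is a sequence of iterations, possibly from different runs, with $\omega\to\infty$ and $\|y\|\to\infty$. We omit the index. Then $\sigma\to0$ by Proposition 2.1, and $\xi\to0$ by (2.6). Since $\omega\|r(x)\|\le C$, multiplying (2.5) by $\omega$ gives $(\omega s)^2\le C\omega s+C\|y\|$. Hence $(F'(x))^{\rm T}y=o(\|y\|)$ by (1.5). If the second assertion fails, take $\xi=0$ and $y=r(x)/\sigma$ along a violating sequence, and recall (1.7).

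In both cases the second equation in (1.5) holds, and
$$\sigma\to0,\qquad\xi\to0,\qquad\|y\|\to\infty,\qquad(F'(x))^{\rm T}y=o(\|y\|).$$
Pass to a subsequence with $x\to\bar x$ and $y/\|y\|\to u\in Y$. The point $\bar x\in X$ is feasible by (1.7), and $(F'(\bar x))^{\rm T}u=0$. The components of $y$ for constraints inactive at $\bar x$ eventually vanish.

Let the subscript $*$ denote restriction to the equality constraints and the inequality constraints in $J$, so that $F_*=(h,g_J)$. We keep the symbol $\Pi$ for the corresponding projection. By the definition of $J$, all other components of $u$ vanish, and $\|u_*\|=1$. Summing the vectors in that definition, we also obtain $v\in\ker(F_*'(\bar x))^{\rm T}$ with $v_i>0$ for all $i\in J$.

Let $Z(x)$ be the orthogonal projector onto $\ker(F_*'(x))^{\rm T}$. By CRSC it is continuous near $\bar x$. By the rank theorem, $F_*$ maps a neighborhood of $\bar x$ onto a $C^2$ manifold through $0$, whose tangent space at $F_*(x)$ is $\operatorname{im}F_*'(x)$. Hence

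$$\|Z(x)F_*(x)\|\le C\|F_*(x)\|^2. \tag{2.10}$$

If $\Pi z=0$ and $Z(\bar x)z=0$, then $\langle v,z\rangle=0$, which forces $z=0$. By homogeneity and continuity, for $x$ near $\bar x$,

$$\|z\|\le C(\|\Pi z\|+\|Z(x)z\|)\quad\forall\,z. \tag{2.11}$$

Taking $z=F_*(x)\to0$ and using (1.7) and (2.10), we get $\|F_*(x)\|\le C\sqrt\sigma$.

Now take $z=F_*(x)+\sigma\bar y_*+F_*'(x)\xi$. Then $\Pi z=\sigma y_*$, and $\|Z(x)z\|\le C\sigma$ by (2.10). By (2.11), the vectors $z/(\sigma\|y\|)$ are bounded. Any accumulation point $\bar z$ satisfies $\Pi\bar z=u_*$ and $Z(\bar x)\bar z=0$. Since $u_*\in\ker(F_*'(\bar x))^{\rm T}$, we obtain $0=\langle u_*,\bar z\rangle=\|u_*\|^2=1$, a contradiction. ∎

Call an iteration *storing* if $\omega_j>4^i$ and $\omega_j\ge\Omega$. The next lemma is where the upper bound in (2.2) is used. It says that a storing iteration increases the penalty, and that a large penalty forces a long step.

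**Lemma 2.3** *Under the assumption of Lemma 2.2, the constant $\Omega$ can be chosen so that every storing iteration satisfies*

$$\sigma\omega_j+\|r(x^j)\|\le Cs_j^2,\qquad P(x^{j+1})-P(x^j)\ge\frac{1-\beta}2\,Q_j. \tag{2.12}$$

*In particular, $s_j^4\ge c\sigma(P(x^j)+Q_j)$.*

**Proof.** We have $q(\omega_j)\le\beta$ and $\|y^j\|\le K$. So (2.9) gives
$$((1-\beta)\omega_j-C)s_j^2+\frac{\|r(x^j)-\sigma y^j\|^2}{2\sigma}\le\frac{Cs_j^4}\sigma .$$
For large $\Omega$, it follows that $\sigma\omega_j\le Cs_j^2$ and $\|r(x^j)\|\le Cs_j^2+K\sigma\le Cs_j^2$. These constants remain valid if $\Omega$ is increased further. By (2.7), $f(x^j)-f(x^{j+1})\ge(\omega_j-C)s_j^2$. Since $\Phi$ decreases by at most $\beta\omega_js_j^2$,
$$P(x^{j+1})-P(x^j)\ge((1-\beta)\omega_j-C)s_j^2.$$
Increasing $\Omega$ once more completes the proof. ∎

Let $S_i$ be the sum of the $Q_j$ over the nonclosing iterations of stage $i$. We next show that little remains to be done in the late stages.

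**Lemma 2.4** *Under the assumption of Lemma 2.2, there is a constant $i_0$ such that $S_{i+1}\le C\varepsilon^24^{-i}$ for all $i\ge i_0$.*

**Proof.** Let $4^i\ge\Omega$, so that the multipliers in stages $i$ and $i+1$ are bounded by $K$. We use the Huber-type function
$$\Psi(x)=f(x)+\max_{\|v\|\le K}\Big\{\langle v,r(x)\rangle-\frac\sigma2\|v\|^2\Big\}.$$
For the iterations of these stages, (2.8) and then (2.7) give

$$\Psi(x^{j+1})\le f(x^{j+1})+\frac\sigma2\|y^j\|^2+Cs_j^2\le\Psi(x^j)-(\omega_j-C)s_j^2. \tag{2.13}$$

Let $y$ be the multiplier of the closing iteration of stage $i$, and let $a$ be the point it produces. Its step has length at most $\varrho=\varepsilon4^{-i}$. The function
$$\varphi(x)=L(x,y)+\sigma\langle y,\bar y\rangle-\frac\sigma2\|y\|^2$$
satisfies $\varphi\le\Psi$. By (1.5) and (2.13),
$$\varphi(a)\ge f(a)+\frac\sigma2\|y\|^2-C\varrho^2\ge\Psi(a)-C\varrho^2.$$
By (2.8), $\|\varphi'(a)\|\le\varepsilon_i+C\varrho$. Taylor's formula for $\varphi$ now yields

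$$\Psi(a)-\Psi(x)\le\varepsilon_i\|x-a\|+C(\varrho^2+\|x-a\|^2)\quad\forall\,x\in X. \tag{2.14}$$

Consider any initial segment of the nonclosing iterations of stage $i+1$. Let $\Lambda=\sum s_j$ and $S=\sum Q_j$ over this segment. Then $S\ge\varepsilon_{i+1}\Lambda$, and (2.13), (2.14) imply

$$(1-C4^{-i})S\le\varepsilon_i\Lambda+C(\varrho^2+\Lambda^2). \tag{2.15}$$

We claim that $\Lambda\le\varrho$ if $i$ is large. Otherwise take the shortest segment with $\Lambda>\varrho$, and let $s$ be the length of its last step.

If $s>\varrho$, then $\Lambda\le2s$, $S\ge4^{i+1}s^2$, and $\varepsilon_i\Lambda\le\varepsilon s\le4^is^2$. So (2.15) gives $4^{i+1}\le4^i+C$, which is false for large $i$.

If $s\le\varrho$, then $\varrho<\Lambda\le2\varrho$. Dividing (2.15) by $\Lambda$ gives
$$2^{-i-3}\varepsilon=\varepsilon_{i+1}-\varepsilon_i\le C4^{-i}\varepsilon,$$
which is also false for large $i$.

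The claim follows, and (2.15) then gives $S\le C\varepsilon\varrho$. ∎

We can now prove the complexity bound.

**Theorem 2.1** *Let the standing assumption hold, and let CRSC hold at every feasible point of $X$.*

*Then, for all $\sigma,\varepsilon\in(0,1]$, Algorithm 2.1 decreases $\Phi$ at every iteration and reaches (1.3) after at most*

$$C\big(\varepsilon^{-2}+\varepsilon^{-3/2}\sigma^{-1/4}\big) \tag{2.16}$$

*iterations. Each iteration requires at most $C\log(2/(\sigma\varepsilon))$ subproblems.*

**Proof.** Consider a block of consecutive nonclosing storing iterations. Let $V_j$ be the sum of the $Q_k$ from the beginning of the block up to and including $j$. By Lemma 2.3, $P(x^j)+Q_j\ge cV_j$, and hence $s_j\ge c(\sigma V_j)^{1/4}$. Since $Q_j\ge\varepsilon s_j/4$, concavity gives
$$V_j^{3/4}-(V_j-Q_j)^{3/4}\ge\tfrac34Q_jV_j^{-1/4}\ge c\,\varepsilon\sigma^{1/4}.$$
So a block with total sum $V$ has at most $CV^{3/4}\varepsilon^{-1}\sigma^{-1/4}$ iterations.

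A nonclosing iteration of stage $i$ that is not storing has $\omega_j\le\max\{4^i,\Omega\}$, and thus $Q_j\ge c\,\varepsilon^24^{-i}$. The number $n_i$ of such iterations is therefore at most $C4^iS_i\varepsilon^{-2}$. They split the other nonclosing iterations of the stage into at most $n_i+1$ blocks. By Hölder's inequality, stage $i$ has at most
$$1+n_i+C(n_i+1)^{1/4}S_i^{3/4}\varepsilon^{-1}\sigma^{-1/4}$$
iterations.

For $i\le i_0$, (2.4) gives $S_i\le C$ and $n_i\le C\varepsilon^{-2}$, so these stages satisfy (2.16). For $i>i_0$, Lemma 2.4 gives $n_i\le C$, and the stage has at most $C+C4^{-3i/4}\sigma^{-1/4}$ iterations. There are at most $C\log(2/\sigma)$ stages, so the late ones contribute at most $C\sigma^{-1/4}$ in total. ∎

Whenever $\sigma\ge\varepsilon^2$, the bound (2.16) is $O(\varepsilon^{-2})$. By Lemma 2.2, the final point $x$ and the multiplier $r(x)/\sigma$ satisfy the KKT conditions of (1.1) up to $O(\varepsilon+\sigma)$. Taking $\sigma=\varepsilon$ gives the improvement over [5] mentioned in Section 1.

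# 3 On the least possible number of sSQP steps

We now compare Algorithm 2.1 with other ways of using (1.4). An *sSQP sequence* is a finite sequence $x^0,\ldots,x^N$ such that

- $x^{j+1}=x^j+d^j$, where $d^j=t_j\xi^j$ and $t_j\in(0,1]$;
- $(\xi^j,y^j)$ is any solution of (1.5) at $x^j$, for any symmetric $H_j\succeq-\Gamma I$;
- $\Phi(x^j)\le\Phi(x^0)$ for all $j$.

The matrices may be arbitrarily large and may be chosen with full knowledge of the problem. Monotonicity is not required. The definition covers Algorithm 2.1, as well as the inner iterations of [11] with either of the Hessian modifications tested there.

**Proposition 3.1** *Let $\langle w,h(\cdot)\rangle$ be strongly convex for some $w\in\mathbb R^l$.*

*Then every sSQP sequence satisfies*

$$\|h'(x^j)d^j\|\le C\sqrt\sigma,\qquad\|d^j\|\le C\sigma^{1/4}, \tag{3.1}$$

*and so $N\ge c\|x^N-x^0\|\sigma^{-1/4}$. If all its steps satisfy (1.6), then $N\ge c\|x^N-x^0\|^{4/3}\sigma^{-1/3}$.*

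**Proof.** We omit the index $j$ and put $s=\|\xi\|$. By (2.5), $\sigma\|y\|^2\le\|y\|\|r(x)\|+C(s+s^2)$, whence
$$\sigma\|y\|\le\|r(x)\|+C\sqrt{\sigma(s+s^2)}.$$
The vector $h'(x)\xi$ is the equality part of $\sigma y-r(x)$, and $t^2(s+s^2)\le\|d\|+\|d\|^2\le C$. Together with (1.7), this gives the first bound in (3.1). By strong convexity,

$$c\|d^j\|^2\le\langle w,h(x^{j+1})-h(x^j)\rangle+\|w\|\,\|h'(x^j)d^j\|. \tag{3.2}$$

Since $\|h\|\le C\sqrt\sigma$ on $X_\sigma$, the second bound follows.

Now assume (1.6). By (1.5) and the componentwise monotonicity of $\Pi$,
$$-\langle\Phi'(x),\xi\rangle=\langle H\xi,\xi\rangle+\frac1\sigma\langle\sigma y-r(x),F'(x)\xi\rangle\ge-\Gamma s^2+\frac1\sigma\|h'(x)\xi\|^2 .$$
Using both inequalities in (1.6) and $t^2\le t$, we obtain
$$\|h'(x^j)d^j\|^2\le\frac{\sigma(1+\Gamma/\gamma)}{\theta}\big(\Phi(x^j)-\Phi(x^{j+1})\big).$$
Thus $\sum_j\|h'(x^j)d^j\|^2\le C\sigma$. Summing (3.2) and applying the Cauchy–Schwarz inequality twice gives
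$$\frac{\|x^N-x^0\|^2}N\le\sum_j\|d^j\|^2\le C\sqrt\sigma+C\sqrt{N\sigma},$$
which proves the last assertion. ∎

The hypothesis holds whenever the equalities include a sphere, an ellipsoid, or orthonormality of a matrix variable, whatever the other constraints are. The bound $\sigma^{-1/3}$ also applies to unit steps with $H_j\succeq0$ accepted by the usual ratio test, because the predicted decrease is at least $\|h'(x)\xi\|^2/(2\sigma)$. This is why (2.1) does not use the predicted decrease.

**Corollary 3.1** *Let the assumptions of Theorem 2.1 and Proposition 3.1 hold. Fix a feasible nonstationary point $x^0$ and a sufficiently small $\varepsilon>0$.*

*Then, as $\sigma\to0$, the shortest sSQP sequence reaching (1.3) has length of exact order $\sigma^{-1/4}$, and Algorithm 2.1 attains this order. Every sSQP sequence that reaches (1.3) and obeys (1.6) has length at least of order $\sigma^{-1/3}$.*

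**Proof.** It suffices to show that, for small $\varepsilon$ and $\sigma$, the points of $X_\sigma$ satisfying (1.3) stay at a fixed distance from $x^0$. Otherwise there are $\sigma\to0$ and $x\to x^0$, $x\in X_\sigma$, with $\Phi'(x)\to0$. By Lemma 2.2, $r(x)/\sigma$ is bounded. Any accumulation point is a Lagrange multiplier at $x^0$, a contradiction. ∎

We turn to exact constants. For the rest of this section, assume that

- $m=0$, and $\langle w,h(\cdot)\rangle$ is strongly convex for some $w$;
- $h'$ has rank $l$ on the feasible set $D$, which is then a compact $C^2$ manifold;
- $x^0\in D$ is fixed and nonstationary.

Let $p(x)$ be the projection of $f'(x)$ onto $\ker h'(x)$, and let $G_t$ be the flow of $\dot x=-p(x)$ on $D$. Put
$$E(x)=f(x^0)-f(x),\qquad|u|_x=\|h''(x)[u,u]\|^{1/2}.$$
A piecewise $C^1$ curve $\zeta$ in $D$ is *admissible* if it starts at $x^0$ and has $E>0$ afterwards. Its *action* is

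$$\mathcal A(\zeta)=\int\frac{|\dot\zeta(t)|_{\zeta(t)}}{\big(8E(\zeta(t))\big)^{1/4}}\,dt. \tag{3.3}$$

This is the travel time of a particle whose speed, measured by $|\cdot|_x$, is proportional to the fourth root of the height it has lost. In the classical brachistochrone problem the speed is proportional to the square root. Below, $o(\cdot)$ refers to $\sigma\to0$ and is uniform in the iteration index. Constants may depend on all quantities held fixed.

**Theorem 3.1** *Under the above assumptions, fix $T>0$, let $\zeta(t)=G_tx^0$ for $t\in[0,T]$, and fix $\varepsilon<\min_t\|p(\zeta(t))\|$. For Algorithm 2.1, let $N_\sigma$ be the first index $j$ with $\tau_j:=\sum_{k<j}1/\omega_k\ge T$.*

*Then $N_\sigma$ exists for small $\sigma$, $\max_{j\le N_\sigma}\|x^j-G_{\tau_j}x^0\|\to0$, and*

$$\frac{\mathcal A(\zeta)}{(1-\alpha)^{1/4}}-o(1)\le\sigma^{1/4}N_\sigma\le\frac{\mathcal A(\zeta)}{(1-\beta)^{1/4}}+o(1). \tag{3.4}$$

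**Proof.** Let $U$ be a compact neighborhood of the curve on which $h'$ has rank $l$ and $\|p\|>\varepsilon$. Consider the iterations while $x^j\in U$. Since $\|\Phi'\|\ge\|p\|$, the algorithm does not stop. By (1.5), $(\omega_j+\Gamma)s_j\ge\|p(x^j)\|>\varepsilon$, while $s_j\le C\sigma^{1/4}$ by (3.1). So for small $\sigma$ no iteration is closing, $\omega_j\ge c\sigma^{-1/4}$, and every iteration is storing.

Lemma 2.2 and (1.5) give $s_j\le C/\omega_j$. Lemma 2.3 gives $\|h'(x^j)\xi^j\|=\|\sigma y^j-r(x^j)\|\le Cs_j^2$. Projecting the first equation of (1.5) onto $\ker h'(x^j)$, we conclude that
$$\xi^j=-\frac{p(x^j)}{\omega_j}+O(\omega_j^{-2}).$$
This is Euler's scheme for the $C^1$ field $-p$, with second-order local errors and time steps $O(\sigma^{1/4})$. By the discrete Gronwall inequality, the iterates remain in $U$ until time $T$, and $\|x^j-G_{\tau_j}x^0\|=O(\sigma^{1/4})$.

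Both $Q_j$ and $f(x^j)-f(x^{j+1})$ equal $(1+o(1))\|p(x^j)\|^2/\omega_j$. Hence $E(x^j)\ge c\tau_j$, and $\tau_j\ge c\sqrt\sigma$ for $j\ge1$ by Proposition 2.1. Since $P(x^0)=O(\sigma)$, summing the decreases allowed by (2.2) gives

$$1-\beta-o(1)\le\frac{P(x^j)}{E(x^j)}\le1-\alpha+o(1),\qquad1\le j\le N_\sigma. \tag{3.5}$$

By (2.12), $\sigma\|y^j\|\le Cs_j^2/\omega_j=o(s_j^2)$. Therefore

$$r(x^{j+1})=\tfrac12h''(x^j)[\xi^j,\xi^j]+o(s_j^2). \tag{3.6}$$

Strong convexity gives $|\xi^j|_{x^j}\ge cs_j$. Taking norms in (3.6), we obtain
$$\sigma^{1/4}=(1+o(1))\,|\xi^j|_{x^j}\big(8P(x^{j+1})\big)^{-1/4}.$$
Sum this over $j<N_\sigma$ and use (3.5). It remains to note that the Riemann sums $\sum_j|\xi^j|_{x^j}(8E(x^{j+1}))^{-1/4}$ converge to $\mathcal A(\zeta)$. The singularity at $t=0$ is harmless: since $E(x^{j+1})\ge c\tau_{j+1}$, the terms with $\tau_{j+1}\le\tau$ contribute at most $C\tau^{3/4}$. ∎

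For one constraint, the same action determines the best that any sSQP sequence can do.

**Theorem 3.2** *In addition to the above assumptions, let $l=1$, let $h$ be strongly convex, and suppose that no stationary point of (1.1) has objective value $f(x^0)$. Let $\bar x$ be the endpoint of some admissible curve, and let $\mathcal A^*$ be the infimum of (3.3) over the admissible curves ending at $\bar x$.*

*Then the following hold as $\sigma\to0$.*

(a) *Any sSQP sequences from $x^0$ whose last points tend to $\bar x$ have lengths $N_\sigma$ with $\liminf\sigma^{1/4}N_\sigma\ge\mathcal A^*$.*

(b) *There are such sequences with $\sigma^{1/4}N_\sigma\to\mathcal A^*$. They can be chosen with unit stepsizes, positive definite matrices, and nonincreasing values of $\Phi$.*

**Proof.** *Moving curves away from the level $E=0$.* Let $\mathcal A_\eta$ denote (3.3) with $E+\eta$ in place of $E$. Since $p\ne0$ where $E=0$, there are $e_0,c_0>0$ such that $E(G_\tau x)\ge E(x)+c_0\tau$ for small $\tau>0$ and all $x\in D$ with $|E(x)|\le e_0$. Put $\eta=c_0\tau$. As $E\circ G_\tau\ge E$ on all of $D$,
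$$E(G_\tau x)\ge(1-\eta/e_0)(E(x)+\eta)>0\quad\text{whenever }E(x)\ge-\eta/2.$$

Let $\zeta$ be a piecewise $C^1$ curve in $D$ from $x^0$ to $\bar x$ on which $E\ge-\eta/2$. Let $\zeta_\tau$ consist of the gradient arc from $x^0$ to $G_\tau x^0$, then $G_\tau\circ\zeta$, and then the reversed gradient arc from $G_\tau\bar x$ to $\bar x$. This curve is admissible. The two arcs have action $O(\tau^{3/4})$, and $G_\tau$ tends to the identity in $C^1$. Hence

$$\mathcal A(\zeta_\tau)\le(1+\kappa_\tau)\mathcal A_\eta(\zeta)+\kappa_\tau, \tag{3.7}$$

where $\kappa_\tau$ does not depend on $\zeta$, and $\kappa_\tau\to0$ as $\tau\to0$.

*Proof of* (a). Fix $\tau$ and $\eta$ as above. Put
$$r_j=r(x^j),\qquad r_j^-=\max\{0,-r_j\},\qquad R_j=\big(2\sigma(E(x^j)+\eta)\big)^{1/2}.$$
From $\Phi(x^j)\le\Phi(x^0)=f(x^0)+O(\sigma)$ we get $E(x^j)\ge-C\sigma$ and, for small $\sigma$, $|r_j|\le R_j$ and $R_j\ge\sqrt{\sigma\eta}$. By (3.1), $R_{j+1}=(1+o(1))R_j$.

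With $s_j=\|\xi^j\|$, inequality (2.5) gives $\sigma y^j(\sigma y^j-r_j)\le C\sigma(s_j+s_j^2)$. Therefore
$$\sigma y^j\ge-r_j^--C\sqrt{\sigma(s_j+s_j^2)}.$$
It follows that
$$r_j+h'(x^j)d^j=(1-t_j)r_j+t_j\sigma y^j\ge-r_j^--C\sqrt{\sigma\|d^j\|}=-r_j^--o(\sqrt\sigma).$$
Taylor's formula, (3.1), and the inequality $r_{j+1}\le R_{j+1}-r_{j+1}^-$ now yield
$$\tfrac12|d^j|_{x^j}^2\le R_{j+1}+r_j^--r_{j+1}^-+o(\sqrt\sigma).$$
Setting $\nu_j=r_j^-/R_j\in[0,1]$, we obtain
$$\frac{|d^j|_{x^j}^2}{2R_j}\le1+\nu_j-\nu_{j+1}+o(1).$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. Since $\sqrt{2R_j}=(8\sigma(E(x^j)+\eta))^{1/4}$, the result is

$$\sum_j\frac{|d^j|_{x^j}}{(8(E(x^j)+\eta))^{1/4}}\le(1+o(1))\,\sigma^{1/4}(N_\sigma+1). \tag{3.8}$$

Let $\pi$ be the nearest-point projection onto $D$, which is $C^1$ near $D$. On the segment $[x^j,x^{j+1}]$, its derivative differs by $o(1)$ from the orthogonal projector onto $\ker h'(x^j)$. So (3.1) gives $\pi'(\cdot)d^j=d^j+o(\sigma^{1/4})$ there.

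Let $\zeta$ be the projection of the polygon through the iterates, joined to $\bar x$ by an arc of length $o(1)$. Then $E\ge-o(1)$ on $\zeta$, and (3.8) implies
$$\mathcal A_\eta(\zeta)\le(1+o(1))\sigma^{1/4}N_\sigma+o(1).$$
By (3.7), $\mathcal A^*\le(1+\kappa_\tau)\liminf\sigma^{1/4}N_\sigma+\kappa_\tau$. Letting $\tau\to0$ proves (a).

*Proof of* (b). By (3.7), there are curves $\zeta_\tau$ with action arbitrarily close to $\mathcal A^*$. Fix one. It consists of a gradient arc ending at $G_\tau x^0$, followed by a curve $\tilde\zeta$ on which $E>e$ for some $e>0$. Fix $\delta\in(0,1)$, and choose $0<\alpha<\beta\le\delta$ with $\beta E(G_\tau x^0)<\delta e$.

Follow the gradient arc by Algorithm 2.1, as in Theorem 3.1 with $T=\tau$ and a small fixed $\varepsilon$. We arrive at a point $z^0=G_\tau x^0+o(1)$. By (3.5) and (3.6), for small $\sigma$,
$$\Phi(z^0)\ge f(x^0)-\delta e,\qquad r(z^0)>0.$$
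Put $a^0=\pi(z^0)$, and join $a^0$ to the beginning of $\tilde\zeta$ by an arc of length $o(1)$.

Given $a^k$ and $z^k$, let $a^{k+1}$ be the first subsequent point of this curve with
$$|a^{k+1}-a^k|_{a^k}^2=2(1-\delta)\,r(z^k).$$
Stop if there is no such point. Otherwise $\Phi(a^{k+1})<\Phi(z^0)$, and the level sets are bounded. So there is $u>0$ such that the point $z^{k+1}=a^{k+1}+u\,(h'(a^{k+1}))^{\rm T}$ has $\Phi(z^{k+1})=\Phi(z^0)$.

Convexity gives $h(z^{k+1})\ge u\|h'(a^{k+1})\|^2$, so $u=O(\sqrt\sigma)$ by (1.7). Moreover, for every $k$,

$$P(z^k)=\Phi(z^0)-f(z^k)\ge(1-\delta)E(z^k)\ge(1-\delta)e. \tag{3.9}$$

Hence each $r(z^k)$ is positive and of exact order $\sqrt\sigma$. The step $d=z^{k+1}-z^k$ is of order $\sigma^{1/4}$, and $r(z^{k+1})=(1+o(1))r(z^k)$.

We verify that $d$ is an sSQP step. By Taylor's formula,
$$h'(z^k)d=-(1-\delta+o(1))\,r(z^k).$$
Define $y$ by $\sigma y=r(z^k)+h'(z^k)d=(\delta+o(1))r(z^k)$, and put $b=-\frac{\partial L}{\partial x}(z^k,y)$. By (3.9),
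$$\langle b,d\rangle=2\delta(1-\delta)P(z^k)+o(1)>0.$$
Therefore the BFGS matrix
$$H=I-\frac{dd^{\rm T}}{\|d\|^2}+\frac{bb^{\rm T}}{\langle b,d\rangle}$$
is positive definite and satisfies $Hd=b$. Thus $(d,y)$ solves (1.5) at $z^k$.

The arc from $a^k$ to $a^{k+1}$ stays within $O(\sigma^{1/4})$ of $a^k$. By the triangle inequality for the norm $|\cdot|_{a^k}$ and by (3.9), its action is at least
$$(1-o(1))\frac{\big(2(1-\delta)r(z^k)\big)^{1/2}}{(8E(z^k))^{1/4}}\ge(1-o(1))(1-\delta)^{3/4}\sigma^{1/4}.$$
So the construction stops, and it does so within $O(\sigma^{1/4})$ of $\bar x$. Counting the initial phase by (3.4), we get
$$\limsup\sigma^{1/4}N_\sigma\le(1-\delta)^{-3/4}\mathcal A(\zeta_\tau).$$
A diagonal choice of $\delta$ and of the curve, together with (a), completes the proof. ∎

Part (a) allows nonmonotone sequences, whereas those in (b) are monotone. In this setting, therefore, a nonmonotone rule confined to the initial level set cannot improve even the leading constant. Part (b) is an existence statement, since its matrices depend on a nearly optimal curve.

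# 4 A worked example

Let $n\ge2$, $f(x)=-x_1$ and $h(x)=(\|x\|^2-1)/2$. Start at a point of the unit sphere with $x^0_1=0$. If $\phi$ denotes latitude, then $E=\sin\phi$ and $|u|_x=\|u\|$. Every curve on the sphere has speed at least $|\dot\phi|$. So the meridian through $x^0$, which is the gradient curve, minimizes the action to each of its points.

By Theorem 3.2, the least number of sSQP steps needed to approach its point of latitude $\bar\phi\in(0,\pi/2)$ is asymptotically
$$(8\sigma)^{-1/4}\int_0^{\bar\phi}(\sin\phi)^{-1/4}\,d\phi .$$
As $\bar\phi\to\pi/2$, the coefficient of $\sigma^{-1/4}$ tends to approximately $1.146$.

Take $\beta=0.2$ and $\varepsilon<\cos\bar\phi$. By Theorem 3.1, the iteration count of Algorithm 2.1 is asymptotically within a factor $0.8^{-1/4}<1.06$ of this optimum. By Proposition 3.1, every sSQP sequence obeying (1.6) exceeds the optimum by a factor at least of order $\sigma^{-1/12}$. This gap eventually outweighs the logarithmic cost of the search in Step 2.

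# 5 Concluding remarks

For the curved problems of Corollary 3.1, descent on the augmented Lagrangian by sSQP steps costs the fourth root of the penalty parameter. No matrices bounded below achieve this under the tests (1.6), while a two-sided test on the regularization does. The upper bound needs no curvature assumption, and it covers inequality and degenerate constraints satisfying CRSC.

The lower bounds concern steps obtained from (1.4) with fixed $\bar y$ and $\sigma$. They do not apply to methods that add second-order corrections or leave the initial level set. The results are asymptotic, and we make no claim about practical performance at moderate $\sigma$. We do not know whether the factor $\varepsilon^{-3/2}$ in (2.16) is sharp, or what the optimal constant is for several constraints.
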